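# Single-Bit Distributed Resource Allocation at the Mixing Time of a Switching Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with smooth, strongly convex costs that share $d$ divisible resources. Each agent broadcasts one bit per iteration over a switching weight-balanced digraph. We give a randomized algorithm that satisfies the demand constraint at every iterate. For bounded condition number, it reaches a prescribed relative accuracy $\varepsilon$ with probability $1-\delta$ in
$$O\big(t\,(d+\mathrm{polylog})\log(1/\varepsilon)\big)$$
iterations. Here $t$ bounds the mixing time of the real-valued Laplacian iteration, uniformly over step-sizes, and the polylogarithm is in $n,d,t,1/\delta$ and $\log(1/\varepsilon)$. The agents share a clock and a random seed, and they know $n$, $t$ and bounds on the problem data. The switching must be independent of their randomness.

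Once $d$ exceeds the polylogarithmic term, a constant number of one-bit iterations replaces each real number in the corresponding unquantized bound. For small $\varepsilon$, this is optimal in the worst case over networks with mixing time $t$. For a single resource, we lose one logarithmic factor. The proof shows that the quantization error stays bounded independently of the network, even though a shared random direction correlates it across agents.

## 1. Introduction

In economic dispatch and CPU scheduling, agents minimize a sum of private costs while their allocations add up to a fixed demand. Laplacian-gradient methods [2,3] maintain this balance at every iteration, but they transmit real numbers.

Doostmohammadian and Pequito [1] asked whether one bit per iteration suffices. They proposed the dynamics $\mathbf x(k+1)=\mathbf x(k)-\tau L(k)\,\mathrm{sgn}(\nabla F(\mathbf x(k)))$, and listed diminishing step-sizes and vector decisions as open directions. Their dynamics is always feasible. However, it stops as soon as all gradient signs agree, which can happen far from the optimizer even with diminishing steps (Remark 1).

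On a fixed graph, few bits suffice for linear convergence [4–6], because agents can maintain running estimates of their neighbors. Such estimates are unavailable when the neighbors change. A long message cannot be sent bit by bit either, since consecutive bits may reach different agents.

For switching graphs, the quantized averaging of Nedić et al. [7] has an error determined by the number of levels. Olshevsky's ternary protocol [8] is exact, but it uses per-link messages and a recurring connected set of links, and its time bound is polynomial in $1/\varepsilon$. Blanc, Di Luna and Viglietta [9] introduced deterministic one-bit computation in anonymous dynamic networks. In that model, Castronuovo, Dennunzio and Margara [10] compute functions of $\ell$-bit inputs in $O(n^3\log n+n^2\ell)$ rounds, on connected undirected graphs with a known number of leaders. These last two works tolerate an adaptive adversary and unknown $n$, which we do not. Their bounds do not improve when the network mixes quickly. The sparsified messages of [11] and the random projections of Rostami and Kia [12] are real-valued.

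We therefore ask: *how much slower than unquantized communication must single-bit communication be on a switching network?* Our contributions are as follows. The convergence results use Assumptions 1 and 2 and the communication model of Section 2.

1. **Mixing with one bit.** A sign dynamics preserves the sum of the agents' vectors and, with high probability, contracts their disagreement in $O(t\Gamma)$ iterations (Theorem 1). Here $\Gamma=d+\Lambda\ln^3n$ for $d\ge2$ and $\Gamma=\Lambda$ for $d=1$, where $\Lambda$ is the logarithmic confidence parameter in (7). No logarithm multiplies $d$.

2. **Anytime-feasible allocation.** With condition number $\kappa$, accuracy $\varepsilon$ is reached with high probability in $O(t\Gamma\sqrt\kappa\,\ln\kappa\,\ln(\kappa/\varepsilon))$ iterations. The factor $\sqrt\kappa$ is absent for $d=1$ (Theorem 2). Feasibility needs only weight balance.

3. **Optimality.** For $t\ge4$ and small $\varepsilon$, some network with mixing time $t$ forces every single-bit protocol to use $\Omega(td\log(1/\varepsilon))$ iterations (Theorem 3). Our bound is thus tight for bounded $\kappa$ and $d\ge\Lambda\ln^3n$.

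4. **Average consensus.** The average of scalar inputs in $[0,1)$ can be computed to $\ell$ bits, with high probability, in $O(t(\ell+\mathrm{polylog}))$ iterations (Corollary 1).

Several ingredients are known:

- dithered and average-preserving quantization [13,14];
- shrinking quantizer ranges [15];
- signs along a shared random direction, used in the zeroth-order methods discussed in [1];
- the telescoping bound on independent rounding errors from load balancing [16], which essentially gives the case $d=1$ of Theorem 1.

The new part is the analysis for $d\ge2$, where the errors of different agents are correlated and feed back nonlinearly.

**Outline.** Section 2 gives the model and preliminary lemmas. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 contains the lower bound and the consensus application. Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are induced norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. The entrywise product is $\circ$, and $g[A]$ applies $g$ entrywise. We write $\Pi=\mathbf 1\mathbf 1^\top/n$ and $\mathrm{sgn}(0)=1$. PSD means positive semidefinite. The letter $C$ denotes absolute constants that may change from line to line.

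## 2. Problem Formulation

There are $n\ge2$ agents, and the problem is
$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i x_i=b .$$
Its optimizer is denoted by $\mathbf x^*$. Agent $i$ knows $f_i$ and can evaluate $z_i(\lambda):=\arg\min_x\{f_i(x)-\langle\lambda,x\rangle\}$.

**Assumption 1 (Costs).** Each $f_i$ is $\nu$-strongly convex and has a $\mu$-Lipschitz gradient. The initial allocation satisfies $\sum_ix_i(0)=b$ and $\|x_i(0)-z_i(0)\|\le R$ for all $i$. The agents know $n,\nu,\mu,R$.

Put $\kappa=\max\{2,\mu/\nu\}$. After rescaling, we take $\mu=R=1$ and $\nu=1/\kappa$. Each $z_i$ is then $\kappa$-Lipschitz. The dual function $J(\lambda)=\frac1n\sum_i(f_i^*(\lambda)-\langle\lambda,x_i(0)\rangle)$ is $1$-strongly convex and $\kappa$-smooth, with
$$\nabla J(\lambda)=\frac1n\sum_i\big(z_i(\lambda)-x_i(0)\big).$$
Its minimizer $\lambda^*$ satisfies $x_i^*=z_i(\lambda^*)$. Since $\|\nabla J(0)\|\le1$, we have
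$$\|\lambda^*\|\le1,\qquad J(0)-J(\lambda^*)\le\tfrac12,\qquad\|x_i^*-x_i(0)\|\le\kappa+1.\tag{1}$$

### 2.1 Network Model and Graph-Theoretic Preliminaries

At iteration $k$, agent $i$ hears agent $j\ne i$ if $W_{ij}(k)>0$. The weights are nonnegative, balanced and normalized:
$$W(k)\mathbf 1=W(k)^\top\mathbf 1\le\mathbf 1 .$$
Let $L(k)=\mathrm{diag}(W(k)\mathbf 1)-W(k)$. Each agent broadcasts a bit $\phi_i\in\{-1,1\}$ and observes only
$$(L\phi)_i=\sum_jW_{ij}(\phi_i-\phi_j).$$
It need not know who sent the bits. The agents have a common clock, local memory and private randomness. For $d\ge2$ they also share a sequence of independent Gaussian vectors.

For $\alpha\in(0,1/2]$, the matrix $P(k)=I-\alpha L(k)$ is doubly stochastic.

**Assumption 2 (Mixing time).** The graph sequence is fixed independently of the agents' randomness. The agents know an integer $t\ge1$ such that, for all $\alpha\in(0,1/2]$ and $k\ge0$, the product $\Phi=P(k+m-1)\cdots P(k)$ with $m=\lceil t/\alpha\rceil$ satisfies
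$$\|\Phi-\Pi\|_\infty\le\tfrac18,\qquad\|\Phi-\Pi\|_1\le\tfrac18 .$$

Under this assumption, unquantized averaging reaches relative accuracy $\varepsilon$ in $O(t\log(1/\varepsilon))$ iterations, with $d$ real numbers in each message. This is our benchmark.

By balance and Cauchy–Schwarz, every $a\in\mathbb R^n$ satisfies
$$\|La\|^2,\ \|L^\top a\|^2\ \le\ \sum_{i,j}W_{ij}(a_i-a_j)^2=2a^\top La.\tag{2}$$

**Lemma 1 (Mixing and flooding).**

(i) If the second smallest eigenvalue of $(L(k)+L(k)^\top)/2$ is always at least $\lambda_2>0$, one can take $t=\lceil\ln(64n)/\lambda_2\rceil$.

(ii) If the union of any $B$ consecutive graphs is strongly connected and all positive weights are at least $W_{\min}$, one can take $t=O(Bn^2/W_{\min})$.

(iii) Under Assumption 2, all agents can learn the OR of their private flags in $4t$ iterations.

*Proof.* (i) By (2), $\|Pa\|^2\le(1-\alpha\lambda_2)\|a\|^2$ for $a\perp\mathbf 1$. Both induced norms are at most $\sqrt n$ times the spectral norm.

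(ii) We use [7, Lemma 4]. It concerns doubly stochastic matrices with positive diagonals, positive entries at least $\eta$, and a strongly connected union over a window. Over that window, the sum of squared deviations from the mean drops by at least $\eta/2$ times the sum of squared gaps between the sorted initial entries.

Take $\eta=\alpha W_{\min}$ and an initial vector in $[-1,1]^n$. The sum of squared deviations is at most $n$, and the range never increases. While the range exceeds $1/8$, each window removes at least $\eta/(128n)$. This bounds $\|\Phi-\Pi\|_\infty$. The same argument applies to the transposes in reverse order.

(iii) An agent sends $+1$ if its flag is raised. Otherwise it sends $-1$, and raises its flag when $(L\phi)_i<0$. For $\alpha=1/2$, each row and column of $\Phi$ has at most $n/8$ zeros. The product of two consecutive such matrices is therefore positive. Hence time-respecting paths join all ordered pairs of agents within $4t$ iterations. ∎

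### 2.2 Matrix Analysis Preliminaries

Given $a(k)\in\mathbb R^n$, define its *backward sequence* for $s<k$ by
$$w(s)=L(s)^\top a(s+1),\qquad a(s)=a(s+1)-\alpha w(s)=P(s)^\top a(s+1).$$

**Lemma 2 (Telescoping).** $\sum_{s<k}\alpha\|w(s)\|^2\le2\|a(k)\|^2$.

*Proof.* By (2), $\|a(s)\|^2\le\|a(s+1)\|^2-\alpha(1-\alpha)\|w(s)\|^2$. Sum over $s$. ∎

We need the functions
$$g_0(x)=\arcsin x-x/d,\qquad g_1(x)=(1-x^2)^{-1/2}.$$
Both have nonnegative Taylor coefficients.

**Lemma 3 (Entrywise functions).** Let $g\in\{g_0,g_1\}$, and let $A,A'$ be PSD with diagonal entries at most $1/2$.

(i) $\|g[A]-g[A']\|\le2\|A-A'\|$.

(ii) If $A$ is the Gram matrix of vectors $u_j$, then $g[A]$ is the Gram matrix of vectors $\psi_j$ with $\|\psi_j-\psi_l\|^2\le3\|u_j-u_l\|^2$.

*Proof.* Write $g(x)=\sum_p\gamma_px^p$. For PSD $X'$, Schur's inequality gives $\|X\circ X'\|\le\|X\|\max_jX'_{jj}$ [17, Ch. 5]. Factoring the difference of entrywise powers gives
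$$\|A^{\circ p}-A'^{\circ p}\|\le p\,2^{1-p}\|A-A'\|.$$
Since $g'(1/2)\le2$, (i) follows.

For (ii), take $\psi_j=\bigoplus_p\sqrt{\gamma_p}\,u_j^{\otimes p}$. Changing one tensor factor at a time gives
$$\|u_j^{\otimes p}-u_l^{\otimes p}\|^2\le p^22^{1-p}\|u_j-u_l\|^2.$$
Finally, $\sum_p\gamma_pp^22^{1-p}=g'(1/2)+g''(1/2)/2\le3$. ∎

## 3. The Single-Bit Allocation Algorithm

**Remark 1 (The gradient sign is not enough).** Take two agents with $f_i(x)=x^2/2$, weights $1/2$, demand $b=2$ and $\mathbf x(0)=(3,-1)$. Under the dynamics of [1], $x_2$ increases by at most the step-size while $x_2\le0$, and stops once it is positive. For any step-sizes in $(0,1/2]$, it never exceeds $1/2$, whereas $x_2^*=1$.

We keep the Laplacian update of [1] and change the argument of the sign.

**The procedure $\mathrm{Mix}(r)$.** Agent $i$ starts with a vector $y_i$ that is meant to satisfy $\|y_i\|\le r$. The procedure lasts $m=\lceil t/\alpha\rceil$ iterations.

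For $d\ge2$, each iteration uses a fresh shared $v\sim N(0,I_d)$ and fresh private $\zeta_i\sim N(0,1)$:
$$\phi_i=\mathrm{sgn}\Big(\langle v,y_i\rangle+\sqrt{[4r^2-\|y_i\|^2]_+}\;\zeta_i\Big),\qquad y_i\leftarrow y_i-\sqrt{2\pi}\,\alpha r\,(L\phi)_i\,v.\tag{3}$$
The dither gives the argument of the sign the same variance at every agent. This makes the expected update linear.

For $d=1$, each $\zeta_i$ is uniform on $[-1,1]$, and
$$\phi_i=\mathrm{sgn}(y_i+2r\zeta_i),\qquad y_i\leftarrow y_i-2\alpha r\,(L\phi)_i.\tag{4}$$

Both rules preserve the mean $\bar y$. A call *succeeds* if it ends with $\|y_i-\bar y\|\le r/4$ for all $i$.

**The procedure $\mathrm{Refine}$.** The agents hold vectors $y_i$, a common center $\mathbf c$ and a radius $r$, with $\|y_i-\mathbf c\|\le r$.

1. They run $\mathrm{Mix}(r)$ on the vectors $y_i-\mathbf c$.
2. Each agent rounds the coordinates of $y_i-\mathbf c$ to the nearest multiples of $r/(2\sqrt d)$, with Euclidean error at most $r/4$. It encodes each resulting integer by a sign bit, its absolute value in unary, and a stop bit. It pads the word to $5d$ bits. If the word does not fit, it encodes the zero vector instead.
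3. They find the lexicographically largest word by $5d$ floods, one per position. An agent withdraws when its bit is $0$ and the flood returns $1$.
4. They add the decoded vector to $\mathbf c$ and replace $r$ by $3r/4$.

Suppose Mix succeeds. Then $\|y_i-\mathbf c\|\le5r/4$ in step 2. Each integer vector has Euclidean norm at most $3\sqrt d$, and hence $\ell_1$-norm at most $3d$, so every word fits. The new center is within $r/4$ of some $y_j$, and thus within $3r/4$ of every $y_i$ and of $\bar y$. A call takes $m+20dt$ iterations.

**Algorithm 1 (Single-bit allocation to accuracy $\varepsilon$).** Put $\omega=5/8$ if $d=1$, and $\omega=1-1/(4\sqrt\kappa)$ otherwise. Let $S$ be the least integer with $10\kappa^{3/2}\omega^S\le\varepsilon/8$.

*Price phase.* The allocations stay fixed. Set $y_i=z_i(0)-x_i(0)$, $\mathbf c=\lambda_0=p_0=0$ and $r=1$. For $s=1,\dots,S$:

1. Call Refine until $r\le\omega^s/4$.
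2. If $d=1$, set $\lambda_s=p_s=p_{s-1}-\frac38\omega^{s-1}\mathrm{sgn}(\mathbf c)$. Otherwise set
$$\lambda_s=p_{s-1}-\mathbf c/\kappa,\qquad p_s=\lambda_s+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\lambda_s-\lambda_{s-1}).$$
3. Add $z_i(p_s)-z_i(p_{s-1})$ to $y_i$, and add $80\kappa^{3/2}\omega^s$ to $r$.

*Transfer phase.* Set $y_i=x_i-z_i(\lambda_S)$ and $r=\kappa+2$. While $r\ge\varepsilon/2$, run $\mathrm{Mix}(r)$ and then halve $r$. Every increment of $y_i$ in this phase is also applied to $x_i$.

All radii, and the starting times of all calls, are determined in advance.

## 4. Convergence Analysis

We first prove feasibility. We then compare the Gram matrix of the vectors in Mix with a deterministic recursion. Lemma 5 bounds that recursion and Lemma 6 shows that it is stable. These lemmas give Theorem 1, from which the allocation result follows.

**Lemma 4 (All-time feasibility).** On every weight-balanced graph sequence, and for every outcome of the randomness, Algorithm 1 satisfies $\sum_ix_i(k)=b$ for all $k$.

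*Proof.* Each increment of $x_i$ is $(L\phi)_i$ times a vector common to all agents. That vector depends only on the clock and the shared randomness. The claim follows from $\mathbf 1^\top L=0$. ∎

Consider one call of Mix with $d\ge2$. Start its clock at $0$, condition on its initial vectors, and rescale so that $r=1/2$. Let $Y$ have rows $y_i^\top$, and put
$$G=YY^\top,\qquad\beta=\alpha d,\qquad\tau=\alpha\sqrt{\pi/2}.$$
We omit the time argument within a single step. By (3),
$$G^+=G-\tau\big(L\phi\,(Yv)^\top+Yv\,(L\phi)^\top\big)+\tau^2\|v\|^2L\phi\phi^\top L^\top.\tag{5}$$

As long as all $G_{jj}\le1$, the arguments of the signs are standard Gaussians with correlations $G_{jl}$. The standard Gaussian sign identities give
$$\mathbb E[\phi v^\top]=\sqrt{2/\pi}\,Y,\qquad\mathbb E[\phi\phi^\top]=\tfrac2\pi K(G),$$
where $K(G)_{jl}=\arcsin G_{jl}$ for $j\ne l$, and $K(G)_{jj}=\pi/2$. Hence, conditionally on the past,
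$$\mathbb E\,G^+=\mathcal F(G)+\alpha^2L\Xi L^\top,\qquad\mathcal F(G):=G-\alpha(LG+GL^\top)+\alpha\beta LK(G)L^\top.\tag{6}$$
Here $\Xi=\frac\pi2\mathbb E[(\|v\|^2-d)\phi\phi^\top]$, so $\|\Xi\|_{\max}\le3\sqrt d$.

Define the deterministic matrices $\bar G(0)=G(0)$ and $\bar G(s+1)=\mathcal F_s(\bar G(s))$. Put $M(s)=g_1[\bar G(s)]$.

**Lemma 5 (The deterministic recursion).** Let $\beta\le1/48$. For $k\le m$, the matrix $\bar G(k)$ is PSD with diagonal entries at most $3/8$. Moreover, there are nonnegative vectors $q(s)$ with the following properties.

(i) Every backward sequence with $a(k)\ge0$ satisfies $\sum_{s<k}\alpha\,a(s+1)^\top q(s)\le\|a(k)\|_1$.

(ii) For $a\ge0$ and $w=L(s)^\top a$, we have $w^\top M(s)w\le3\|a\|_1\,a^\top q(s)+\|w\|^2$.

(iii) For $h=e_i-\mathbf 1/n$, we have $h^\top\bar G(m)h\le1/256+9\beta$.

*Proof.* We can write
$$\mathcal F(G)=PGP^\top+\alpha\beta L\big(g_0[G]+\mathrm{diag}(\arccos G_{jj})\big)L^\top.$$
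This map preserves positive semidefiniteness when the diagonal entries are at most $1$. Split $\bar G=A+H$, where
$$A(0)=G(0),\qquad A^+=PAP^\top+\alpha\beta Lg_0[A]L^\top.$$

*Step 1: The matrix $A$.* Suppose $A$ is the Gram matrix of vectors $u_j$ with $\|u_j\|^2\le1/4$, as it is initially. Define $q_j=\sum_lW_{jl}\|u_j-u_l\|^2$. The variance identity and $P_{jj}\ge1/2$ give
$$\Big\|\sum_lP_{jl}u_l\Big\|^2=\sum_lP_{jl}A_{ll}-\frac12\sum_{l,l'}P_{jl}P_{jl'}\|u_l-u_{l'}\|^2\le\sum_lP_{jl}A_{ll}-\frac\alpha2q_j.$$
Let $a\ge0$, $w=L^\top a$ and $g\in\{g_0,g_1\}$. Lemma 3(ii) and Cauchy–Schwarz give
$$w^\top g[A]w=\Big\|\sum_{j,l}a_jW_{jl}(\psi_j-\psi_l)\Big\|^2\le3\|a\|_1\,a^\top q.\tag{$*$}$$
Taking $a=e_j$ and $g=g_0$, we obtain
$$A^+_{jj}\le\sum_lP_{jl}A_{ll}-\frac\alpha4q_j.$$
So $A$ remains PSD with diagonal entries at most $1/4$. Multiply the last inequality by $a_j(s+1)$ and sum over $j$ and $s$. The sum telescopes and gives (i).

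*Step 2: The matrix $H$.* We have $H(0)=0$ and $H^+=PHP^\top+\alpha\beta LXL^\top$, where
$$X=g_0[\bar G]-g_0[A]+\mathrm{diag}(\arccos\bar G_{jj}).$$
Suppose $\|H(s)\|\le6\beta\le1/8$ for all $s<k$. Then $\|X(s)\|\le3$ by Lemma 3(i). For a unit vector $a(k)$, Lemma 2 gives
$$|a(k)^\top H(k)a(k)|=\Big|\alpha\beta\sum_{s<k}w(s)^\top X(s)w(s)\Big|\le6\beta.$$
By induction, $\|H(k)\|\le6\beta$ for all $k\le m$. This proves the bound on the diagonal of $\bar G$. Together with $(*)$ and Lemma 3(i), it also proves (ii).

*Step 3: Contraction.* The backward sequences starting from $h$ and from $e_i$ have the same vectors $w(s)$, because $L^\top\mathbf 1=0$. Therefore
$$h^\top A(m)h=\|e_i^\top(\Phi-\Pi)Y(0)\|^2+\alpha\beta\sum_{s<m}w(s)^\top g_0[A(s)]w(s).$$
The first term is at most $1/256$ by Assumption 2. The second is at most $3\beta$ by $(*)$ and (i). Adding $h^\top H(m)h\le6\beta$ proves (iii). ∎

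Up to a diagonal term inside $L(\cdot)L^\top$, the linearization of $\mathcal F_s$ at $\bar G(s)$ is
$$\mathcal A_s(X)=X-\alpha(LX+XL^\top)+\alpha\beta L(M\circ X)L^\top.$$
We represent this map using auxiliary random gains. They are independent over time and independent of the algorithm's randomness.

Let $\bar u_j$ be vectors with Gram matrix $\bar G(s)$. Let $\xi$ be a standard Gaussian vector, and let $\chi$ be an independent Bernoulli variable with mean $1/d$. Set
$$\theta_j=\frac{\beta\chi}{\sqrt{1-\bar G_{jj}}}\exp\Big(-\frac{\langle\bar u_j,\xi\rangle^2}{2(1-\bar G_{jj})}\Big),\qquad\Theta(s)=\mathrm{diag}(\theta_j).$$
Gaussian integration in one and two variables gives
$$0\le\theta_j\le\tfrac12,\qquad\mathbb E\theta_j=\alpha,\qquad\mathbb E[\theta_j\theta_l]=\alpha\beta\,(1-\bar G_{jl}^2)^{-1/2}=\alpha\beta M_{jl}.$$
The last identity includes the case $j=l$. Consequently,
$$\mathcal A_s(X)=\mathbb E[(I-L\Theta)X(I-L\Theta)^\top].$$

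**Lemma 6 (Stability).** Let $\beta\le1/48$ and $k\le m$. Starting from $a(k)=e_i$, define
$$w(s)=L(s)^\top a(s+1),\qquad a(s)=a(s+1)-\Theta(s)w(s).$$
Then
$$\mathbb E\max_s\|a(s)\|_1^2\le9,\qquad\mathbb E\sum_{s<k}\alpha\|w(s)\|^2\le2,\qquad\mathbb E\sum_{s<k}\alpha\|w(s)\|_1^2\le144\ln n.$$

*Proof.* Time runs backward in this proof, and we condition on the gains already used. Write $a=a(s+1)$ and $a'=a(s)$. By balance,
$$a'_j=a_j+\theta_j\sum_lW_{lj}(a_l-a_j).$$
This is a convex combination with weight at least $1/2$ on $a_j$, so all the vectors are nonnegative.

The conditional mean of $a'$ is $P^\top a$. Hence the mass $\mathsf m(s)=\|a(s)\|_1$ is a martingale. Put $\mathsf m_*=\max_s\mathsf m(s)$.

*Step 1: The Euclidean sum.* By (2) and $M_{jj}\le2$,
$$\mathbb E\|a'\|^2\le\|a\|^2-\alpha(1-2\beta)\|w\|^2.$$
Telescoping proves the second bound.

*Step 2: Entropy.* Let $\eta(x)=x\ln x$ and $\mathcal I(a)=\sum_{l,j}W_{lj}(\sqrt{a_l}-\sqrt{a_j})^2$. For $x\ge0$ and $z>0$,
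$$\eta(x)-\eta(z)-\eta'(z)(x-z)\ge(\sqrt x-\sqrt z)^2.$$
Take $z=a'_j$ and average this inequality over the convex combination that defines $a_j'$. The weight on $a_j$ is at least the total weight on the other entries. Also,
$$(\sqrt{a_l}-\sqrt z)^2+(\sqrt{a_j}-\sqrt z)^2\ge\tfrac12(\sqrt{a_l}-\sqrt{a_j})^2.$$
It follows that
$$\eta(a'_j)\le\eta(a_j)+\theta_j\sum_lW_{lj}\Big[\eta(a_l)-\eta(a_j)-\tfrac12(\sqrt{a_l}-\sqrt{a_j})^2\Big].$$
The same inequality is trivial if $a'_j=0$. Its right side is affine in $\theta_j$. Taking expectations and using balance gives
$$\mathbb E\sum_j\eta(a'_j)\le\sum_j\eta(a_j)-\frac\alpha2\mathcal I(a).$$
We also have $\mathsf m\ln(\mathsf m/n)\le\sum_j\eta(a_j)\le\mathsf m\ln\mathsf m$. By Jensen's inequality for the martingale $\mathsf m$,
$$\mathbb E\Big[\sum_{s'\le s}\alpha\,\mathcal I(a(s'+1))\ \Big|\ a(s+1)\Big]\le2\,\mathsf m(s+1)\ln n.$$
Lemma 5(i), applied to the conditional means, likewise gives
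$$\mathbb E\Big[\sum_{s'\le s}\alpha\,a(s'+1)^\top q(s')\ \Big|\ a(s+1)\Big]\le\mathsf m(s+1).$$

*Step 3: Second moments.* We use Garsia's argument [18]. Let $V=\sum_sV_s$, where $V_s\ge0$ is a function of $a(s+1)$. Suppose the conditional mean of $\sum_{s'\le s}V_{s'}$ is at most $D\,\mathsf m(s+1)$. Then
$$\mathbb EV^2\le2\,\mathbb E\sum_sV_s\sum_{s'\le s}V_{s'}\le2D\,\mathbb E[V\mathsf m_*].$$
By Cauchy–Schwarz, $\mathbb E[V\mathsf m_*]\le2D\,\mathbb E\mathsf m_*^2$. This applies to both sums in Step 2.

The martingale $\mathsf m$ has conditional increment variance $\alpha\beta\,w^\top Mw$. Lemma 5(ii), Step 1 and the preceding bound with $D=1$ give
$$\mathbb E\,\mathsf m(0)^2\le1+6\beta\,\mathbb E\mathsf m_*^2+2\beta.$$
Doob's inequality gives $\mathbb E\mathsf m_*^2\le4\,\mathbb E\,\mathsf m(0)^2$. Since $\beta\le1/48$, we conclude that $\mathbb E\mathsf m_*^2\le9$.

Finally, Cauchy–Schwarz gives
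$$\|w\|_1^2\le\mathcal I(a)\sum_{l,j}W_{lj}(\sqrt{a_l}+\sqrt{a_j})^2\le4\,\mathsf m_*\,\mathcal I(a).$$
The third bound follows by taking $D=2\ln n$. ∎

**Theorem 1 (Single-bit mixing).** There is an absolute constant $c_0>0$ with the following property. Let Assumption 2 hold and let $\Lambda\ge\max\{1,\ln n\}$. Set $\alpha=c_0/\Gamma$, where
$$\Gamma=\Lambda\quad(d=1),\qquad\Gamma=d+\Lambda\ln^3n\quad(d\ge2).$$
If initially $\|y_i\|\le r$ for all $i$, then $\mathrm{Mix}(r)$ takes $m=O(t\Gamma)$ iterations and succeeds with probability at least $1-2n^2me^{-\Lambda}$.

*Proof.* Rescale so that $r=1/2$. Success then means $\|y_i-\bar y\|\le1/8$ for all $i$. We treat $d\ge2$ in Steps 1–4, where $\beta\le c_0$.

*Step 1: The error recursion.* Put $\Delta=G-\bar G$ and $\rho=10^{-3}/\ln n$. Let $k_*$ be the first time at which $\|\Delta\|_{\max}>\rho$.

Before $k_*$, all entries of $G$ and $\bar G$ lie in $[-1/2,1/2]$. Taylor's theorem gives
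$$K(G)-K(\bar G)=M\circ\Delta+U+U',$$
where $\|U\|_{\max}\le\rho^2$ and $U'$ is diagonal with $\|U'\|\le2\rho$. By (6), for $s<k_*$,
$$\Delta(s+1)=\mathcal A_s(\Delta(s))+L\big(\alpha\beta(U+U')+\alpha^2\Xi\big)L^\top+Z(s).$$
Here $Z(s)$ is $G(s+1)$ minus its conditional mean.

Fix $k\le m$ and indices $i,j$. Run the process of Lemma 6 from both $e_i$ and $e_j$, with the same gains. Call the resulting sequences $(a,w)$ and $(\tilde a,\tilde w)$. Let $\mathbb E_\theta$ denote expectation over the gains only. Their law is deterministic, since it depends only on $\bar G$. On the event $k\le k_*$, unrolling the recursion gives
$$\Delta_{ij}(k)=\sum_{s<k}\mathbb E_\theta\Big[w^\top\big(\alpha\beta(U+U')+\alpha^2\Xi\big)\tilde w\Big]+\sum_{s<k}\mathbf 1_{\{s<k_*\}}\,\mathbb E_\theta\big[a(s+1)^\top Z(s)\,\tilde a(s+1)\big].$$

*Step 2: The first sum.* By Lemma 6, its absolute value is at most
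$$144\,(\beta\rho^2+3\alpha\sqrt d)\ln n+4\beta\rho.$$
Since $\Gamma\ge d+\ln^4n\ge2\sqrt d\ln^2n$, this is at most $Cc_0/\ln n$.

*Step 3: The second sum.* This sum is a martingale in the algorithm's randomness. By (5), before centering and averaging over the gains, its increment is
$$-\tau(w^\top\phi)(\tilde a^\top Yv)-\tau(\tilde w^\top\phi)(a^\top Yv)+\tau^2\|v\|^2(w^\top\phi)(\tilde w^\top\phi).$$
We have $|w^\top\phi|\le\|w\|_1\le2\|a\|_1$. The variable $a^\top Yv$ is conditionally Gaussian with standard deviation at most $\|a\|_1$. The same bounds hold for $\tilde w$ and $\tilde a$. The sub-exponential norm of $\|v\|^2$ is at most $Cd$, and $\alpha d\le1$.

By the triangle inequality and Lemma 6, the conditional sub-exponential norm of the martingale increment is therefore at most
$$C\alpha\,\mathbb E_\theta\big[\|w\|_1\|\tilde a\|_1+\|\tilde w\|_1\|a\|_1\big]\le\sigma_s:=C\alpha\big(\mathbb E_\theta\|w(s)\|_1^2+\mathbb E_\theta\|\tilde w(s)\|_1^2\big)^{1/2}.$$
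The numbers $\sigma_s$ are deterministic. Lemma 6 gives $\sum_s\sigma_s^2\le C\alpha\ln n$ and $\max_s\sigma_s\le C\alpha$.

Apply Bernstein's inequality for sub-exponential variables [19, §2.8], whose moment-generating-function proof applies conditionally, one increment at a time. Except with probability $2e^{-\Lambda}$, the second sum has absolute value at most
$$C\big(\sqrt{\alpha\Lambda\ln n}+\alpha\Lambda\big)\le C\sqrt{c_0}/\ln n.$$

*Step 4: Conclusion for $d\ge2$.* Choose $c_0$ so small that the bounds in Steps 2 and 3 add up to at most $\rho$. Take a union bound over the $n^2m$ triples $(i,j,k)$. Outside the exceptional event, $k_*\le m$ is impossible, since it would give $\|\Delta(k_*)\|_{\max}\le\rho$.

For $h=e_i-\mathbf 1/n$, Lemma 5(iii) now yields
$$\|y_i(m)-\bar y\|^2=h^\top G(m)h\le\frac1{256}+9\beta+4\rho\le\frac1{64},$$
provided $c_0$ is small enough.

*Step 5: The case $d=1$.* While all $|y_j|\le1$, the bits in (4) are conditionally independent with means $y_j$. Moreover, $y^+=Py-\alpha L(\phi-y)$. Using the deterministic backward sequence from $a(k)=e_i$, we get
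$$y_i(k)-a(0)^\top y(0)=-\alpha\sum_{s<k}w(s)^\top(\phi(s)-y(s)).$$
Stop this martingale when some $|y_j|$ exceeds $1$. By Hoeffding's lemma and Lemma 2, its absolute value exceeds $1/16$ with probability at most $2e^{-1/(1024\alpha)}\le2e^{-\Lambda}$.

Take a union bound over $i$ and $k$. Outside the exceptional event, $|y_i(k)|\le9/16$ throughout, so stopping never occurs. Assumption 2 then gives $|y_i(m)-\bar y|\le1/16+1/16$. ∎

**Remark 2 (The role of stability).** Bounding the correlated errors directly by $\sum_s\alpha\|w(s)\|_1^2$ would require $\alpha d\ln n$ to be small, and would cost a factor $\ln n$. Lemmas 5 and 6 let $\alpha d$ be a constant. The logarithm then multiplies only the fluctuations and the second-order remainder.

**Theorem 2 (Single-bit resource allocation).** Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, put
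$$\Lambda=C_0\ln\frac{ndt\kappa\ln(e/\varepsilon)}{\delta},\tag{7}$$
and choose $\Gamma$ and $\alpha$ as in Theorem 1. Algorithm 1 satisfies the demand constraint at every iterate. It stops after
$$T=\begin{cases}O\big(t\,\Lambda\,\ln\kappa\,\ln(\kappa/\varepsilon)\big),&d=1,\\[2pt]O\big(t\,(d+\Lambda\ln^3n)\sqrt\kappa\,\ln\kappa\,\ln(\kappa/\varepsilon)\big),&d\ge2\end{cases}$$
single-bit iterations. With probability at least $1-\delta$,
$$\max_i\|x_i(T)-x_i^*\|\le\varepsilon R.$$

*Proof.* Feasibility is Lemma 4. In Steps 1 and 2, suppose that every call of Mix whose precondition holds succeeds. We verify that all preconditions then hold.

*Step 1: The price phase.* We prove the following statements by induction on $s$:

- $\|y_i-\mathbf c\|\le r$ for all $i$;
- $\bar y=\nabla J(p_{s-1})$ at the start of step $s$;
- $\|\lambda_s-\lambda^*\|\le10\sqrt\kappa\,\omega^s$.

Refine preserves the first two statements. Thus the center used to compute $\lambda_s$ differs from $\nabla J(p_{s-1})$ by at most $\omega^s/4$.

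For $d=1$ we prove the stronger bound $|p_s-\lambda^*|\le\omega^s$, which holds for $s=0$ by (1). If $\mathbf c\ge0$, strong convexity gives $\lambda^*\le p_{s-1}+\omega^{s-1}/4$. Hence
$$\lambda^*\in[p_{s-1}-\omega^{s-1},\ p_{s-1}+\omega^{s-1}/4].$$
This interval has center $p_s$ and half-width $\omega^s$. The case $\mathbf c<0$ is symmetric.

For $d\ge2$, the price update is Nesterov's method with gradient errors $\epsilon_j$ of norm at most $\omega^j$. Put $\varrho=(1-\kappa^{-1/2})^{1/2}$. For a $1$-strongly convex, $\kappa$-smooth function, [20, Proposition 4] states that
$$J(\lambda_s)-J(\lambda^*)\le\varrho^{2s}\Big(\sqrt{2(J(0)-J(\lambda^*))}+\sqrt2\sum_{j\le s}\|\epsilon_j\|\varrho^{-j}\Big)^2.$$
Since $\omega-\varrho\ge1/(4\sqrt\kappa)$, strong convexity and (1) give
$$\|\lambda_s-\lambda^*\|\le\sqrt2\,\varrho^s+2\sum_{j\le s}\omega^j\varrho^{s-j}\le10\sqrt\kappa\,\omega^s.$$
As $\omega\ge3/4$, it follows that $\|p_s-\lambda^*\|\le34\sqrt\kappa\,\omega^s$ and $\|p_s-p_{s-1}\|\le80\sqrt\kappa\,\omega^s$.

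In both cases, $\|z_i(p_s)-z_i(p_{s-1})\|\le80\kappa^{3/2}\omega^s$. The updates of $y_i$ and $r$ therefore restore the first two statements. At the end of the phase, $\|z_i(\lambda_S)-x_i^*\|\le\varepsilon/8$.

*Step 2: The transfer phase.* Feasibility gives $\|\bar y\|\le\varepsilon/8$. By (1), initially $\|y_i\|\le\kappa+2$. A successful call with $r\ge\varepsilon/2$ leaves
$$\|y_i\|\le r/4+\varepsilon/8\le r/2.$$
At termination, $\|x_i-x_i^*\|\le\varepsilon/2+\varepsilon/8$.

*Step 3: Time and probability.* Each price step calls Refine $O(\ln\kappa)$ times, and each call takes $O(t\Gamma)$ iterations. We have $S=O(\ln(\kappa/\varepsilon))$ for $d=1$, and $S=O(\sqrt\kappa\ln(\kappa/\varepsilon))$ otherwise. The transfer phase makes $O(\ln(\kappa/\varepsilon))$ calls of Mix. This gives the stated bound on $T$.

Each call uses fresh randomness, so Theorem 1 applies conditionally on the past. By (7), the total failure probability is at most $\delta$ when $C_0$ is large enough. ∎

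**Remark 3 (Box constraints).** The quadratic hinge penalty of [1], with weight $\sigma$, replaces $\mu$ by $\mu+2\sigma$. Theorem 2 applies to the penalized problem. For one resource, the iteration count depends only polylogarithmically on $\sigma$.

## 5. Lower Bound and Application to Average Consensus

### 5.1 Optimality

The next result is a counting argument in the style of Tsitsiklis and Luo [21]. It allows identifiers, arbitrary shared randomness and advance knowledge of the graphs. It does not require feasibility.

**Theorem 3 (Lower bound).** For all $n\ge2$, $d\ge1$ and $t\ge4$, some graph sequence satisfying Assumption 2 has the following property. Suppose a protocol broadcasts one bit per agent per iteration. Suppose also that, on every instance with $\nu=\mu=R=1$, it achieves $\max_i\|x_i(T)-x_i^*\|\le\varepsilon$ with probability at least $1/2$. Then
$$T\ge\lfloor t/4\rfloor\Big(d\log_2\frac1{n\varepsilon}-2\Big).$$

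*Proof.* Put $B=\lfloor t/4\rfloor$. Let $L(k)=I-\Pi$ when $B$ divides $k$, and $L(k)=0$ otherwise. Any $\lceil t/\alpha\rceil$ consecutive iterations contain at least $3/\alpha$ nonempty graphs. Both norms in Assumption 2 are therefore at most $2e^{-3}<1/8$.

Take $b=0$ and $\mathbf x(0)=0$. Let $f_1(x)=\|x-u\|^2/2$, with $u$ uniform in the unit ball, and let $f_i(x)=\|x\|^2/2$ for $i>1$. Then $x_2^*=-u/n$.

Fix the protocol's randomness. The states of agents $2,\dots,n$ depend on $u$ only through at most $\lceil T/B\rceil$ bits sent by agent $1$. Each possible value of $x_2(T)$ is accurate for at most a fraction $(n\varepsilon)^d$ of the ball. Hence $2^{\lceil T/B\rceil}(n\varepsilon)^d\ge1/2$, which gives the claim. ∎

Suppose that $\kappa$ is bounded, $t\ge4$, $\delta\le1/2$, $\varepsilon\le\min\{n^{-2},2^{-8}\}$ and $d\ge\Lambda\ln^3n$. Theorems 2 and 3 then show that the optimal worst-case iteration count is
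$$\Theta\big(t\,d\log(1/\varepsilon)\big).$$
For $d=1$, under the other conditions, the two bounds differ by the factor $\Lambda$.

The lower bound concerns the worst network with a given $t$. Particular networks may admit faster methods. For example, the asymptotic time constant of unquantized averaging can be smaller than $t$ by the logarithm in Lemma 1(i).

### 5.2 Scalar Average Consensus

For scalar averaging, the digits of a number can serve as coordinates. This makes the logarithmic loss additive.

**Corollary 1.** Let Assumption 2 hold, and suppose the agents know $n$ and share the Gaussian sequence. Let each agent hold a number in $[0,1)$. For $\ell\ge1$ and $\delta\in(0,1)$, the agents can compute a common value within $2^{-\ell}$ of the average, with probability at least $1-\delta$, in
$$O\Big(t\Big[\ell+\ln^3n\,\ln(n\ell)\,\ln\frac{nt\ell}\delta\Big]\Big)$$
single-bit iterations.

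*Proof.* Put $N=n\ell$ and $d=\lceil\ell/\log_2N\rceil$. Let $y_i$ be the vector of the first $d$ base-$N$ digits of agent $i$'s input. Start Refine with $\mathbf c=0$ and $r=N\sqrt d$, using $\Lambda=C_0\ln(nt\ell/\delta)$.

After $O(\ln N)$ successful calls, the radius is below $1/(2n)$. Rounding $n\mathbf c$ then gives the exact sum of each digit. These sums determine the average to within $N^{-d}\le2^{-\ell}$. By Theorem 1, all calls succeed with probability at least $1-\delta$. The total time is $O(t(d+\Lambda\ln^3n)\ln N)$. ∎

For fixed $n,t,\delta$ and large $\ell$, this is $O(t\ell)$ with an absolute constant, the same order as the unquantized benchmark.

## 6. Conclusions and Future Work

On switching balanced digraphs that are independent of the agents' randomness, anytime-feasible allocation can run at the network's mixing time with one bit per agent per iteration. For bounded condition number, the cost per real number of the unquantized benchmark is constant once the dimension is polylogarithmic. It is logarithmic for a single resource.

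Several questions remain open. We do not know whether the factor $\Lambda$ is necessary for anytime-feasible scalar allocation. We also do not know whether the extra factor $\ln\kappa$ can be removed. The $\sqrt\kappa$ dependence agrees with optimal unquantized first-order methods on time-varying networks [22], but we prove no lower bound in $\kappa$.

The algorithm is designed for a prescribed accuracy and a known mixing bound. Its intermediate iterates satisfy the demand constraint, but they need not decrease the cost or respect hard box constraints. State-dependent switching, delays and unbalanced graphs are not covered.
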